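\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\title{\bf A Short Proof of the Threshold Equilibrium\\ in Large Two-Group Contests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When candidates compete for a limited number of spots, their effort depends on how much they value being selected. Celis, Huang, Sohoni, and Vishnoi study such a contest between two groups with different valuations. Their main theorem says that a single threshold policy is the unique limit of approximate equilibria as the population grows. We give a short proof that compares the contest with a posted passing score. Existence follows from counting the agents who reach that score. Uniqueness follows from one payoff inequality and the fact that only a fixed fraction of agents can be selected. The only tools are Hoeffding's inequality and Fatou's lemma, and general initial abilities are handled directly. For bounded valuations we obtain the theorem as stated. For unbounded valuations we show that its uniform error bound is false, and we prove the theorem with error $o(1)\cdot(1+v)$ at valuation $v$.
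\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Admissions and hiring reward the best scores, and scores can be raised by costly effort. A group that expects less from being selected may therefore end up underrepresented, even if the selection rule ignores group identity. Celis, Huang, Sohoni, and Vishnoi \cite{CHSV} quantify this effect in a contest between two groups. Their analysis rests on one result, \cite[Theorem 4.1]{CHSV}: in a large population there is a common threshold $t$, an agent works just enough to score $t$ if a spot is worth that effort, and otherwise she does not work.

Agents would behave in the same way if the institution announced $t$ as a passing score. This suggests a question: {\em can the whole theorem be proved by comparing the contest with a posted passing score?}

\smallskip
\noindent
{\bf Our contributions.}
We give such a proof. It is contained in Section~\ref{sec:proof} and uses no result from \cite{CHSV} or from auction theory.
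\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{Existence.} We pool the groups and count how many rivals reach a target score and how many tie at it. There are no cases according to group, no auxiliary contests, and no order statistics (Lemmas~\ref{lm:win} and~\ref{lm:regret}).
\item \textbf{Uniqueness.} One inequality identifies every limit of approximate equilibria. The policies need not have threshold form and may differ between the groups (Lemma~\ref{lm:unique}).
\item \textbf{Scope.} The proof covers general abilities and accounts for ties, so that exactly the available number of agents is selected. The original statement needs a correction when valuations are unbounded (Appendix~\ref{sec:unbounded}). We prove the original statement in every instance in which it holds, and the corrected one in all instances.
\end{enumerate}

\section{Related work}
\label{sec:related}

{\em The original proof.}
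The model and the threshold policy are due to \cite{CHSV}. So is an idea that we keep: let slightly too many agents compete, so that a low score has almost no chance. The proof in \cite[Section 6]{CHSV} defines its entry threshold by three cases. It then treats each group through an auxiliary one-group contest, Bernstein polynomials, and a Chernoff bound. For uniqueness it invokes a symmetry result of Chawla and Hartline \cite{CH}, takes the limiting policies to have threshold form, and compares their thresholds case by case. The argument is written for zero initial ability, with the general case sketched. We know of no other proof of the theorem.

\smallskip
\noindent
{\em Large contests.}
Olszewski and Siegel \cite{OS16,OS22} show, for much more general prize structures, that equilibria of large contests are approximated by single-agent mechanisms. A posted passing score is such a mechanism, so our viewpoint is a special case of theirs. Their theorems concern exact equilibria, whereas the theorem here asks for a construction of approximate equilibria and for the uniqueness of their limit. Bodoh-Creed and Hickman \cite{BH} approximate a large college admissions contest by a continuum model.

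\smallskip
\noindent
{\em Large auctions and cutoffs.}
Testing an equilibrium against a bid just above the clearing price is a standard idea in large auctions. For results in that area see Swinkels \cite{Swinkels} and, for approximate equilibria of first-price auctions, Hartline, Shah, and vonAllmen \cite{HSV}. Market-clearing cutoffs also underlie the matching model of Azevedo and Leshno \cite{AL}. Our contribution is a short argument that derives the present theorem from these ideas.

\section{Model}
\label{sec:model}

Fix $\alpha,c\in(0,1)$. There are $n$ agents and $k=\lfloor cn\rfloor$ spots. Group $G_2$ has $\lfloor\alpha n\rfloor$ members and $G_1$ has the rest. An agent in $G_\ell$ privately knows her \emph{type} $(v,a)$. Her valuation $v$ has density $p_\ell$ on $\Omega_\ell\subseteq\R_{\ge0}$. Her initial ability $a$ has law $p_a$ on $\Omega_a\subseteq\R_{\ge0}$, which is a density or the point mass at $0$. All draws are independent. As in \cite{CHSV}, each law is supported and positive on its domain. We use this in the following form: the domain has probability one, and every neighborhood of each of its points has positive probability.

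A \emph{policy} $A$ gives each agent $i$ a measurable map $A_i$ from types to efforts $e\ge0$. Her \emph{score} is $a+e$, and the $k$ highest scores are selected. Ranking by a strictly increasing merit function of the score gives the same selection, so we omit the merit function. Ties are broken uniformly at random (see Remark~\ref{rem:ties}). Thus, if $X$ rivals score at least $x$ and $T$ of them score exactly $x$, an agent who scores $x$ is rejected with probability
\begin{equation}
\label{eq:tie}
\min\left\{1,\ \frac{(X+1-k)_+}{T+1}\right\},\qquad\text{where } r_+:=\max\{r,0\}.
\end{equation}
Let $P_i(x)$ be the probability that agent $i$ is selected with score $x$ when her rivals follow $A$. It is nondecreasing in $x$. Her expected payoff is $\pi_i(v,a,e):=vP_i(a+e)-e$.

We treat both groups at once through a \emph{random agent}. She belongs to $G_1$ with probability $1-\alpha$ and to $G_2$ with probability $\alpha$, and she draws her type accordingly. Unless another experiment is named, $\Pr$ and $\E$ refer to her. If $F_\ell$ is the distribution function of $v+a$ in $G_\ell$, then
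\[
F(x):=\Pr[v+a\le x]=(1-\alpha)F_1(x)+\alpha F_2(x).
\]
Since $v$ has a density, $F$ is continuous, $F(0)=0$, and $v>0$ almost surely.

\section{Theoretical results: the equilibrium for large \texorpdfstring{\boldmath$n$}{n}}
\label{sec:result}

\begin{definition}[\bf Regret and approximate equilibrium]
The \emph{regret} of agent $i$ at type $(v,a)$ is
\[
\sup_{e\ge0}\pi_i(v,a,e)-\pi_i(v,a,A_i(v,a)).
\]
A policy is an \emph{$\eps$-Nash equilibrium} ($\eps$-NE) if every agent has regret at most $\eps$ at every type.
\end{definition}

\begin{definition}[\bf Threshold function]
\label{def:threshold}
The threshold function with entry level $\Delta$ and target score $y$ is\footnote{The formula in \cite[Theorem 6.2]{CHSV} tests $v$ in place of $v+a$. The two tests agree when $a\equiv0$. In general, $v+a$ is what convergence to the stated limit requires.}
\[
s_{\Delta,y}(v,a):=\begin{cases}(y-a)_+&\text{if } v+a\ge\Delta,\\ 0&\text{otherwise.}\end{cases}
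\]
\end{definition}

\begin{theorem}[\bf The limiting equilibrium; cf.\ {\cite[Theorem 4.1]{CHSV}}]
\label{thm:main}
Assume that $(\Omega_1\cup\Omega_2)+\Omega_a$ is connected.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*,itemsep=1pt]
\item The equation $F(t)=1-c$ has exactly one solution $t$, and $t$ strictly decreases with $c$. Put $s:=s_{t,t}$.
\item There are threshold functions $s^{(n)}$, converging to $s$ at every type, and numbers $\eps_n\to0$ with the following property. When all $n$ agents use $s^{(n)}$, the regret at every type $(v,a)$ is at most $\eps_n(1+v)$. In particular, if valuations are bounded by $V$, this policy is a $(1+V)\eps_n$-NE.
\item Conversely, suppose that in the $n$-agent contest the members of $G_\ell$ use a function $\sigma_\ell^{(n)}$, that $\sigma_\ell^{(n)}$ converges pointwise to $\sigma_\ell:\Omega_\ell\times\Omega_a\to\R_{\ge0}$, and that in each group the regret at each fixed type tends to $0$. Then $\sigma_\ell=s$ for almost every type in $G_\ell$, for $\ell=1,2$.
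\end{enumerate}
\end{theorem}

\noindent
\textbf{Comparison with the original statement.}
The statement in \cite{CHSV} has no factor $1+v$ in (ii). For bounded valuations this makes no difference. For unbounded valuations the statement without the factor is always false (Proposition~\ref{prop:unbounded}), and a broader meaning of ``threshold function'' does not repair it (Proposition~\ref{prop:any}). Part (iii) allows more sequences than the original uniqueness claim does. Uniqueness is understood up to null sets, since the types with $v+a=t$ are indifferent in the limit between competing and staying out.

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

\subsection{Technical overview}

If a passing score $y$ were posted, the best payoff available to type $(v,a)$ would be
\[
U_y(v,a):=\bigl(v-(y-a)_+\bigr)_+,
\]
and the effort $s_{y,y}(v,a)$ would attain it. Both halves of the proof compare payoffs in the contest with $U_y$.

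For existence, we let slightly more than $k$ agents reach a target score, and we make the tie at the target much larger than the excess. Then lower scores almost always lose and the target almost always wins, as if it had been posted.

For uniqueness, let $y$ be the highest score that a $c$-fraction of agents reach in the limit. Anyone can secure $U_y$ by scoring just above $y$. Agents who pay to reach $y$ do that well only if they are sure to win. They therefore take all the spots, and nobody else has a reason to work.

\subsection{The threshold and a concentration bound}

\begin{lemma}[\bf The threshold]
\label{lm:t}
Part (i) holds. Moreover, $F(x_n)\to1-c$ implies $x_n\to t$.
\end{lemma}

\begin{proof}
A solution exists by continuity. Suppose that $x<x'$ are both solutions. Since $0<c<1$, the connected set $(\Omega_1\cup\Omega_2)+\Omega_a$ has points on both sides of $(x+x')/2$. Hence $(x+x')/2=v_0+a_0$ for some $v_0\in\Omega_1\cup\Omega_2$ and $a_0\in\Omega_a$. The types near $(v_0,a_0)$ have positive probability and satisfy $x<v+a<x'$, contradicting $F(x)=F(x')$. The remaining claims follow from uniqueness and the monotonicity of $F$.
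\end{proof}

\noindent
Throughout, $\delta_n:=\sqrt{(\log n)/n}$.

\begin{lemma}[\bf Counting rivals]
\label{lm:count}
The following holds for all large $n$. For every agent and every measurable set $D$ of (group, type) pairs, with probability at least $1-1/n$ the number $N$ of her rivals in $D$ satisfies $|N-n\Pr[D]|<n\delta_n$.
\end{lemma}

\begin{proof}
The count $N$ is a sum of $n-1$ independent indicators, and its mean is within $2$ of $n\Pr[D]$. By Hoeffding's inequality \cite{Hoeffding}, such a sum deviates from its mean by $r>0$ or more with probability at most $2\exp(-2r^2/n)$. For $r=n\delta_n-2$ this is $O(n^{-2})$.
\end{proof}

\subsection{Constructing approximate equilibria}

For large $n$, choose $\Delta_n$ and $t_n$ with
\[
F(\Delta_n)=1-c-2\delta_n,\qquad F(t_n)=1-c+\sqrt{\delta_n},
\]
and let every agent use $s^{(n)}:=s_{\Delta_n,t_n}$. Then $\Delta_n<t<t_n$, and both sequences tend to $t$ by Lemma~\ref{lm:t}.

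\begin{lemma}[\bf The target acts as a passing score]
\label{lm:win}
Let $\lambda_n:=4\sqrt{\delta_n}+2/n$. For large $n$ and every agent $i$,
\[
P_i(x)\le 2/n\quad\text{if }x<t_n,\qquad\qquad P_i(x)\ge1-\lambda_n\quad\text{if }x\ge t_n.
\]
\end{lemma}

\begin{proof}
Let $X$ rivals score at least $t_n$, and let $T$ rivals score exactly $t_n$. An agent scores at least $t_n$ precisely when $v+a\ge\Delta_n$, an event of probability $c+2\delta_n$. She scores exactly $t_n$ whenever $\Delta_n\le v+a\le t_n$, an event of probability $\sqrt{\delta_n}+2\delta_n$. By Lemma~\ref{lm:count}, except with probability $2/n$,
\[
k\le X<(c+3\delta_n)n\qquad\text{and}\qquad T\ge n\sqrt{\delta_n}.
\]
In that case every score below $t_n$ is rejected. Also $X+1-k\le3n\delta_n+2\le4n\delta_n$, so by \eqref{eq:tie} the score $t_n$ is rejected with probability at most $4\sqrt{\delta_n}$. Higher scores do at least as well.
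\end{proof}

\begin{lemma}[\bf Bounding the regret]
\label{lm:regret}
For large $n$, the regret at type $(v,a)$ is at most
\begin{equation}
\label{eq:regret}
(t_n-\Delta_n)+2t_n/n+\lambda_nv.
\end{equation}
\end{lemma}

\begin{proof}
Write $U:=U_{t_n}(v,a)$ and note that $v\le U+t_n$. A score of at least $t_n$ earns at most $U$. By Lemma~\ref{lm:win}, a lower score earns at most $2v/n\le U+2t_n/n$.

It remains to show that the prescribed effort earns at least $U-(t_n-\Delta_n)-\lambda_nv$. If $v+a<\Delta_n$, it earns at least $0=U$. Otherwise it earns at least $d-\lambda_nv$, where
\[
d:=v-(t_n-a)_+=\min\{v,\ v+a-t_n\}\ge-(t_n-\Delta_n).
\]
Since $U=d_+$, this gives $d\ge U-(t_n-\Delta_n)$.
\end{proof}

\subsection{Uniqueness of the limit}

\begin{lemma}[\bf Every limit is the threshold policy]
\label{lm:unique}
Part (iii) holds.
\end{lemma}

\begin{proof}
Let $e_n:=\sigma^{(n)}_\ell(v,a)$ be the effort of the random agent in the $n$-agent contest. Let $q_n$ be her probability of selection, given her group and type. Put
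\[
e:=\lim_n e_n,\qquad z:=a+e,\qquad q:=\liminf_n q_n.
\]
Exactly $k$ agents are selected, so $\E[q_n]\to c$, and Fatou's lemma gives $\E[q]\le c$. Let $y$ be the largest number with $\Pr[z\ge y]\ge c$. It exists because $x\mapsto\Pr[z\ge x]$ is left-continuous and decreases from $1$ to $0$.

For every $x>y$ we have $\limsup_n\Pr[a+e_n\ge x]\le\Pr[z\ge x]<c$. So by Lemma~\ref{lm:count}, the score $x$ is selected with probability tending to $1$. Compare $e_n$ with the efforts $0$ and $(y-a)_++\eta$, where $\eta>0$. Since the regret vanishes, letting $n\to\infty$ and then $\eta\to0$ gives
\begin{equation}
\label{eq:key}
vq-e\ \ge\ U_y(v,a).
\end{equation}
From now on we ignore null sets, so that $v>0$ and $v+a\ne y$.

If $z\ge y$, then $e\ge(y-a)_+$, and \eqref{eq:key} yields
\[
vq-e\ \ge\ U_y(v,a)\ \ge\ v-(y-a)_+\ \ge\ v-e\ \ge\ vq-e.
\]
Equality holds throughout. Hence $q=1$, $e=(y-a)_+$, and $v\ge e$, so that $v+a\ge y$.

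Thus $q=1$ on an event of probability at least $c$, while $\E[q]\le c$. It follows that $\Pr[z\ge y]=c$, and that $q=0$ whenever $z<y$. In the latter case \eqref{eq:key} forces $e=0$ and $U_y(v,a)=0$, so that $v+a<y$.

We have shown that $e=s_{y,y}(v,a)$ and that $1-F(y)=\Pr[z\ge y]=c$. By Lemma~\ref{lm:t}, $y=t$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Parts (i) and (iii) are Lemmas~\ref{lm:t} and~\ref{lm:unique}. For (ii), if $v+a\ge t$, then $v+a>\Delta_n$, so $s^{(n)}(v,a)=(t_n-a)_+\to(t-a)_+$. If $v+a<t$, then $s^{(n)}(v,a)=0$ for all large $n$. Hence $s^{(n)}\to s$ at every type. Lemma~\ref{lm:regret} gives the regret bound with $\eps_n:=t_n-\Delta_n+2t_n/n+\lambda_n\to0$. For the finitely many remaining $n$, take $s^{(n)}:=s$ and $\eps_n:=1+t$, which suffices because the regret under $s$ is at most $v+t$.
\end{proof}

\begin{remark}[\bf Rate of convergence]
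The proof also recovers the rate $O(\sqrt{(\log n)/n})$ that \cite{CHSV} obtains for uniform valuations and $a\equiv0$. Suppose that $\kappa:=\Pr[a\le t\le v+a]>0$; for $a\equiv0$ we have $\kappa=c$. Then we may take $t_n=t$, because the tie in Lemma~\ref{lm:win} already has size $T\ge(\kappa-\delta_n)n$. This gives $\lambda_n=O(\delta_n)$. If also $F$ has a positive left derivative at $t$, then $t-\Delta_n=O(\delta_n)$, and so $\eps_n=O(\delta_n)$.
\end{remark}

\begin{remark}[\bf Ties]
\label{rem:ties}
The model of \cite{CHSV} has $k$ spots and specifies no rule for ties. Its Lemma~6.4 assigns winning probability $1$ to the score $t$, although typically more than $k$ agents have that score. This amounts to selecting every agent who ties for the last spot. Our bound \eqref{eq:regret} also holds under that convention, with $\lambda_n=0$ if $a\le t$ almost surely, because no rival then scores above $t_n$. In particular, for $a\equiv0$ we recover the uniform regret bound that \cite{CHSV} derives in this way, even for unbounded valuations. Uniqueness, however, fails under that convention: for $a\equiv0$, zero effort by everyone is an exact equilibrium. This is why we select exactly $k$ agents.
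\end{remark}

\section{Conclusion, limitations, and future work}

The threshold theorem follows from concentration and a comparison with a posted passing score. The groups enter only through the random agent, so the same proof applies to any fixed number of groups. Like the original theorem, ours describes limits of approximate equilibria and does not compute exact equilibria for finite $n$. The uniqueness argument is qualitative. It would be useful to know the best possible bound, in terms of $n$ and $\eps$, on the average distance between an $\eps$-NE and $s$.

\appendix

\section{Counterexamples for unbounded valuations}
\label{sec:unbounded}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It shows that, for unbounded valuations, the regret bound in part (ii) cannot be made independent of $v$.

\begin{proposition}[\bf Threshold functions have no uniform bound]
\label{prop:unbounded}
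In the setting of Theorem~\ref{thm:main}, let $\Omega_1\cup\Omega_2$ be unbounded. Then no sequence of threshold functions converging pointwise to $s$ gives $\eps_n$-NE policies with $\eps_n\to0$.
\end{proposition}

\begin{proof}
Suppose that $s_{\Delta_n,t_n}$ is such a sequence, with $\Delta_n$ and $t_n$ now arbitrary. Say $\Omega_1$ is unbounded; the other case is symmetric. Since $F(t)>0$, some $a_0\in\Omega_a$ is less than $t$. Convergence at a type $(v,a_0)$ with $v>t$ gives $t_n\to t$.

Let $n$ be large. An agent $i\in G_1$ with ability $a_0$ and valuation $v\ge\Delta_n$ scores $t_n$. Suppose that this score is rejected with probability $p>0$. A sufficiently high score $x$ is rejected with probability at most $p/2$, so her regret is at least $pv/2-x$. This is unbounded in $v$. Hence $p=0$.

By \eqref{eq:tie} and independence, fewer than $k$ of her rivals can then have a positive chance of reaching $t_n$. Every member of $G_1$ has such a chance, so $|G_1|\le k$. Since $n-1\ge k$, the members of $G_2$ do not: almost surely they have $a<t_n$ and exert no effort. Letting $n\to\infty$, we get $a\le t$ and $s(v,a)=0$ almost surely in $G_2$.

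Choose $\eta\in(0,t-a_0)$ such that $v>\eta$ has positive probability in $G_2$. Types with $v>\eta$ and $t-\eta<a<t$ have $s(v,a)>0$, and $p_a$ has no atom at $t>0$. By independence, $a\le t-\eta$ almost surely. The score $t-\eta/2$ therefore beats all of $G_2$, and it is selected with probability one because $|G_1|\le k$. By choosing it, agent $i$ saves $t_n-t+\eta/2\to\eta/2$. This contradicts $\eps_n\to0$.
\end{proof}

\begin{proposition}[\bf An instance where no common function works]
\label{prop:any}
Let $a\equiv0$, $\alpha=c=1/2$, $n=2k$, and $\Omega_1=\Omega_2=[1,\infty)$, with
\[
1-F_1(x)=\frac1{1+\log x},\qquad 1-F_2(x)=\exp(1-x)\qquad(x\ge1).
\]
No policy in which all agents use the same function $\sigma$ is an $\eps$-NE, for any finite $\eps$.
\end{proposition}

\begin{proof}
Suppose otherwise. Implied constants may depend on $n$ and $\eps$. Comparison with zero effort gives $\sigma(v)\le v+\eps$. Since $|G_1|=k$, a member of $G_1$ who scores $x$ can be rejected only if a member of $G_2$ reaches $x$. This has probability $O(\exp(-x))$. Comparison with the effort $\log v$ now gives $\sigma(v)\le\log v+O(1)$. Consequently any agent reaches a score $x$ with probability $O(1/x)$, so in either group the score $x$ is rejected with probability $O(1/x)$. Comparison with the effort $\sqrt v$ then shows that an agent with valuation $v$ who follows $\sigma$ is rejected with probability $O(v^{-1/2})$.

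Given $V\ge1$, let $x$ be a median of $\sigma(v')$, where $v'\sim p_1$ is conditioned on $v'\ge V$. Choose $v\ge V$ with $\sigma(v)\le x$. With probability at least $(2+2\log V)^{-k}$, all $k$ members of $G_1$ reach $x$. By \eqref{eq:tie}, a member of $G_2$ with valuation $v$ is therefore rejected with probability at least $(2+2\log V)^{-k}/n$. For large $V$ this contradicts the bound $O(V^{-1/2})$.
\end{proof}

\end{document}
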